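\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\In}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Fourier transform MCMC, stable distributions,\\ and a sharp dimension-free spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
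Fourier transform MCMC computes expectations by running a Markov chain whose target is proportional to the modulus of a characteristic function. Belomestny and Iosipoi showed that the Metropolis--Hastings random walk for this target is geometrically ergodic for elliptically contoured $\alpha$-stable laws with $\alpha>1$, without an explicit rate. We prove that a Gibbs sampler with no tuning parameters has spectral gap at least $\alpha/2$ for every nondegenerate $\alpha$-stable or tempered $\alpha$-stable law, for all $0<\alpha<2$ and in every dimension. The constant $\alpha/2$ is optimal for this sampler. The chain converges at rate $(1-\alpha/2)^n$ from every starting point, and from the origin it mixes in $O(\alpha^{-2}d\log(4d/\alpha))$ steps, uniformly over all these laws. We also show that for stable laws the random walk is geometrically ergodic exactly when $\alpha\ge1$, and that its gap never exceeds $2/d$.
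\end{abstract}

\section*{Introduction}

Multivariate stable and tempered stable distributions are standard models for heavy tails and jumps. Their characteristic functions are explicit, while their densities usually are not. For such a distribution $\pi$, \citet{BI} proposed to sample by MCMC from the density $p\propto|\F[\pi]|$ and to recover expectations under $\pi$ from Parseval's identity. Their main finding is that the chain for $p$ can be geometrically ergodic although the chain for $\pi$ is not. For the Metropolis--Hastings random walk (MHRW) they treat elliptically contoured stable laws and certain symmetric stable-like laws. In both cases they need an index $\alpha>1$ and a condition on the proposal, and the rate is not quantified. This leaves open the range $\alpha\le1$, which contains the Cauchy and CGMY models of their experiments, and the dependence on the dimension $d$.

Later work gives partial answers. Explicit bounds for MHRW under isoperimetric assumptions are due to \citet{ALPW} and \citet{LT}; see also \citet{Power}. For stable laws with $\alpha\ge1$ the density $p$ is log-concave, so its isoperimetry is controlled by the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture, see \citet{BKL}. However, the gap of MHRW is at most $2/d$ for every proposal, and it is zero for stable laws with $\alpha<1$ (Section~\ref{sec:rw}). Changes of variables can restore geometric or uniform ergodicity \citep{JG,BM}, but the quantitative bounds require further structure, such as log-concavity of the transformed target. The closest dimension-free result we know is that of \citet{RS}. They prove that Gibbsian polar slice sampling has gap at least $1/16$ for rotationally invariant targets that are log-concave along rays. This covers $p\propto\exp(-|u|^\alpha)$ for $\alpha\ge1$.

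In this paper we obtain the spectral gap $\alpha/2$ with no assumption of symmetry, convexity or smoothness. The bound holds for all $0<\alpha<2$, all spectral measures and all completely monotone temperings. The chain alternates between a random matrix and a Gaussian vector. This kind of augmentation is not new. It goes back to \citet{West}, and it is used for the Bayesian bridge \citep{PSW} and for gradient interface models \citep{Ye}. Geometric ergodicity of related Gibbs samplers is proved by \citet{ABJSW}, and Poincar\'e inequalities for Gaussian mixtures by \citet{BK}. Our contribution is the sharp rate.

The proof uses the principle of approximate conservation of variance along a localization process \citep{Eldan,CE}; a different process with Poisson jumps appears in \citet{CW}. We raise the index continuously from $\alpha$ to $2$ while the weights of the spectral measure perform the branching process of \citet{Neveu}. The loss of variance is controlled by a scaling identity together with the correlation inequality for Gaussian mixtures of \citet{Sellke}, see also \citet{ENT}.

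The paper is organized as follows. Section~\ref{sec:frame} introduces the class of distributions and Section~\ref{sec:alg} the algorithm. The convergence results are in Section~\ref{sec:erg}, the main one being Theorem~\ref{thm:gap}. Section~\ref{sec:ex} applies them to stable and tempered stable laws and proves sharpness. Section~\ref{sec:disc} discusses their limits.

\section{General framework}\label{sec:frame}

Let $\pi$ be a probability density on $\R^d$ whose characteristic function $\F[\pi]$ is integrable and has no zeros. Put
\[
\psi=-\log|\F[\pi]|,\qquad C_p=\int_{\R^d}e^{-\psi(u)}\,du,\qquad p=e^{-\psi}/C_p .
\]
For real $g\in L^1(\R^d)$, Parseval's identity gives
\[
\E_\pi[g]=\E_p[F_g],\qquad
F_g(u)=\frac{C_p}{(2\pi)^d}\operatorname{Re}\Bigl(\F[g](-u)\frac{\F[\pi](u)}{|\F[\pi](u)|}\Bigr).
\]
The task is therefore to sample from $p$.

Fix $\alpha\in(0,2)$ and write
\[
\beta=\alpha/2,\qquad k_\lambda(z)=(\lambda+z)^\beta-\lambda^\beta\quad(\lambda,z\ge0).
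\]
Let $\Sp$ be the cone of symmetric positive semidefinite $d\times d$ matrices. We say that $\pi$ belongs to the class $\mathcal T_\alpha$ if $0<\psi(u)<\infty$ for $u\ne0$ and
\begin{equation}\label{eq:class}
\psi(u)=u^\top Bu+\int k_\lambda(u^\top Au)\,\Lambda(dA,d\lambda)
\end{equation}
for some $B\in\Sp$ and some Borel measure $\Lambda$ on $(\Sp\setminus\{0\})\times[0,\infty)$. Only the modulus of $\F[\pi]$ is restricted, so $\pi$ may be skewed. Section~\ref{sec:ex} shows that $\mathcal T_\alpha$ contains all nondegenerate $\alpha$-stable and tempered $\alpha$-stable laws. The pair $(B,\Lambda)$ need not be unique, and our results hold for every choice of it.

It is convenient to write $\psi(u)=\Psi(uu^\top)$, where
\[
\Psi(C)=\tr(BC)+\int k_\lambda(\tr(AC))\,\Lambda(dA,d\lambda),\qquad C\in\Sp .
\]
Each $k_\lambda$ is increasing, concave and subadditive. Hence $\Psi$ is finite, continuous and increasing in the order $\preceq$ of $\Sp$, and $\Lambda$ is finite on compact sets. Since $k_\lambda(z)/z^\beta$ is nondecreasing in $z$,
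\begin{equation}\label{eq:scal}
\Psi(tC)\ge t^\beta\,\Psi(C),\qquad t\ge1 .
\end{equation}
In particular $\psi(u)\ge |u|^\alpha\min_{|e|=1}\psi(e)$ for $|u|\ge1$, so $p$ has moments of all orders.

\section{A Gibbs sampler in the Fourier domain}\label{sec:alg}

For $C\in\Sp$ let $(r_i,A_i,\lambda_i)$ be the points of a Poisson process with intensity
\begin{equation}\label{eq:int}
\frac{\beta}{\Gamma(1-\beta)}\,r^{-1-\beta}e^{-r(\lambda+\tr(AC))}\,dr\,\Lambda(dA,d\lambda),\qquad r>0,
\end{equation}
and let $\eta_C$ be the law of $S=B+\sum_i r_iA_i$. The exponential formula for Poisson processes gives
\[
\int e^{-\tr(SD)}\,\eta_C(dS)=e^{\Psi(C)-\Psi(C+D)},\qquad D\in\Sp .
\]
Thus the series converges almost surely and $\eta_C(dS)=e^{\Psi(C)-\tr(SC)}\eta_0(dS)$. We abbreviate $\eta_{uu^\top}$ to $\eta_u$. With $N_S=\mathcal N(0,(2S)^{-1})$ and $c_d=\int e^{-|u|^2}du$, we obtain two disintegrations of one probability measure:
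\begin{equation}\label{eq:joint}
\frac{e^{-u^\top Su}}{C_p}\,du\,\eta_0(dS)=p(du)\,\eta_u(dS)=\bar\eta(dS)\,N_S(du),
\qquad \bar\eta(dS)=\frac{c_d}{C_p\sqrt{\det S}}\,\eta_0(dS).
\end{equation}
Since its total mass is finite, $S$ is invertible almost surely under $\eta_0$, and hence under every $\eta_C$. Algorithm~\ref{alg} alternates between the two conditional laws.

\begin{algorithm}[H]
Choose $X_0\in\R^d$, for instance $X_0=0$\;
\For{$k=1$ \KwTo $N+n$}{
 Draw $S_k\sim\eta_{X_{k-1}}$\;
 Draw $X_k\sim\mathcal N(0,(2S_k)^{-1})$\;
}
Return $V_{N,n}=n^{-1}\sum_{k=N+1}^{N+n}F_g(X_k)$.
\caption{The Gibbs sampler in the Fourier domain}\label{alg}
\end{algorithm}

\begin{remark}\label{rem:cost}
If $\Lambda=\sum_{j=1}^m w_j\delta_{(A_j,\lambda_j)}$, then $S_k=B+\sum_jZ_jA_j$, where the $Z_j$ are independent exponentially tilted positive $\beta$-stable variables. These can be generated exactly in uniformly bounded expected time \citep{Devroye}. One step then costs $O(md^2+d^3)$ operations.
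\end{remark}

For a $p$-reversible kernel $K$, let $\gap(K)$ be one minus the norm of $K$ on the mean zero functions in $L^2(p)$. The chain $(X_k)$ has kernel $P(u,\cdot)=\int N_S\,\eta_u(dS)$. By \eqref{eq:joint}, $\langle f_1,Pf_2\rangle_p=\int N_S(f_1)N_S(f_2)\,\bar\eta(dS)$. So, as for any two-block Gibbs sampler \citep{LWK}, $P$ is reversible and positive semidefinite, and
\begin{equation}\label{eq:gap}
\gap(P)=\inf_{f}\frac{\int\Var_{N_S}(f)\,\bar\eta(dS)}{\Var_p(f)},
\end{equation}
where $f$ runs over the nonconstant elements of $L^2(p)$.

\section{Geometric ergodicity}\label{sec:erg}

A kernel $K$ is geometrically ergodic if $\|K^n(u,\cdot)-p\|_{\TV}\le M(u)r^n$ for some $r<1$ and some function $M$ that is finite $p$-almost everywhere. Here $\|\xi\|_{\TV}=\sup_D|\xi(D)|$.

\subsection{The spectral gap of the Gibbs sampler}

We begin with two inequalities for a family of smooth densities. Fix positive definite matrices $B,A_1,\dots,A_m$ and numbers $\lambda_1,\dots,\lambda_m>0$. Put
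\[
Q_0(u)=u^\top Bu,\qquad Q_j(u)=\lambda_j+u^\top A_ju\quad(1\le j\le m).
\]
For $\gamma\in(0,1]$ and $w\in(0,\infty)^m$, define
\[
x_j=w_jQ_j^\gamma,\qquad U=Q_0+\sum_{j=1}^mx_j,
\]
and let $\mu=\mu_{\gamma,w}$ be the probability measure with density proportional to $e^{-U}$.

\begin{proposition}[Additive functions]\label{prop:add}
If $h_1,\dots,h_m$ are smooth functions on $[0,\infty)$ with bounded first derivatives, then
\[
\Var_\mu\Bigl(\sum_{j=1}^m h_j(x_j)\Bigr)\le\sum_{j=1}^m\E_\mu\bigl[x_j\,h_j'(x_j)^2\bigr].
\]
\end{proposition}

\begin{proof}
For origin-symmetric convex sets $D,D'$ we have
\begin{equation}\label{eq:gci}
\mu(D\cap D')\ge\mu(D)\,\mu(D').
\end{equation}
This is the inequality of \citet[Theorems 2.7 and 2.10, Remark 2.11]{Sellke}, and we recall its proof. Write $e^{-x_j}=\E e^{-Z_jQ_j}$ with independent positive $\gamma$-stable $Z_j$, which are constants if $\gamma=1$. Then $\mu$ is a mixture of the laws $N_{S(z)}$, where $S(z)=B+\sum_jz_jA_j$. The mixing law has density proportional to $\det S(z)^{-1/2}$ with respect to a product measure. This density is log-supermodular, because the mixed partial derivatives of its logarithm are $\frac12\tr(S^{-1}A_jS^{-1}A_k)\ge0$. By the FKG inequality \citep{KR}, nondecreasing functions of $z$ are therefore nonnegatively correlated. The functions $N_{S(z)}(D)$ and $N_{S(z)}(D')$ are nondecreasing \citep{Anderson}, and $N_S(D\cap D')\ge N_S(D)N_S(D')$ \citep{Royen}. Together these facts give \eqref{eq:gci}.

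The sublevel sets of $Q_0,\dots,Q_m$ are symmetric and convex. By \eqref{eq:gci}, a nondecreasing function of $Q_j$ and a nondecreasing function of $Q_k$ have nonnegative covariance whenever both are in $L^2(\mu)$. In particular,
\[
R_{jk}(s,t):=\Cov_\mu(\In_{\{x_j\le s\}},\In_{\{x_k\le t\}})\ge0 .
\]
Let $G_j$ be a primitive of $(h_j')^2$. Hoeffding's covariance formula, the inequality $2ab\le a^2+b^2$ and the symmetry $R_{jk}(s,t)=R_{kj}(t,s)$ yield
\begin{align}
\Var_\mu\Bigl(\sum_jh_j(x_j)\Bigr)&=\sum_{j,k}\iint h_j'(s)h_k'(t)R_{jk}(s,t)\,ds\,dt\notag\\
&\le\sum_{j,k}\iint h_j'(s)^2R_{jk}(s,t)\,ds\,dt
=\sum_j\Cov_\mu\Bigl(G_j(x_j),\sum_kx_k\Bigr).\label{eq:hoef}
\end{align}

The last covariances are bounded by scaling. If $F$ is smooth and $F,\nabla F$ grow polynomially, then $\int\operatorname{div}(uFe^{-U})\,du=0$. Applying this to $F$ and to the constant $1$ gives
\[
\Cov_\mu(F,\langle u,\nabla U\rangle)=\E_\mu\langle u,\nabla F\rangle .
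\]
We have $\frac12\langle u,\nabla x_k\rangle=\gamma x_k-\gamma w_k\lambda_kQ_k^{\gamma-1}\le\gamma x_k$, and hence
\[
\tfrac12\langle u,\nabla U\rangle-\gamma\sum_kx_k=Q_0-\gamma\sum_kw_k\lambda_kQ_k^{\gamma-1}.
\]
The right-hand side is a sum of nondecreasing functions of $Q_0,\dots,Q_m$, so its covariance with $G_j(x_j)$ is nonnegative. Therefore
\[
\gamma\Cov_\mu\Bigl(G_j(x_j),\sum_kx_k\Bigr)
\le\tfrac12\Cov_\mu\bigl(G_j(x_j),\langle u,\nabla U\rangle\bigr)
=\tfrac12\E_\mu\bigl[G_j'(x_j)\langle u,\nabla x_j\rangle\bigr]
\le\gamma\,\E_\mu\bigl[x_jh_j'(x_j)^2\bigr].
\]
Inserting this into \eqref{eq:hoef} proves the claim.
\end{proof}

By duality, the bound for additive functions gives a bound for arbitrary functions.

\begin{proposition}[Exponential tilts]\label{prop:tilt}
For every bounded measurable $f:\R^d\to\R$,
\[
\mathcal D_\mu(f):=\sum_{j=1}^mw_j\int_0^\infty\frac{\Cov_\mu(f,e^{-rQ_j^\gamma})^2}{\E_\mu e^{-rQ_j^\gamma}}\,\frac{dr}{r^2}\le\Var_\mu(f).
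\]
\end{proposition}

\begin{proof}
Put $b_j(s)=\Cov_\mu(f,e^{-sx_j})$ and $\ell_j(s)=\E_\mu e^{-sx_j}$. After the substitution $r=w_js$, it suffices to bound
\[
\mathcal D_I=\sum_j\int_I\frac{b_j(s)^2}{s^2\ell_j(s)}\,ds<\infty
\]
for each compact interval $I\subset(0,\infty)$. Define
\[
h_j(x)=\int_I\frac{b_j(s)}{s^2\ell_j(s)}\,e^{-sx}\,ds ,
\]
so that $\mathcal D_I=\Cov_\mu(f,\sum_jh_j(x_j))$. Since $x\int_Ie^{-sx}ds\le1$, the Cauchy--Schwarz inequality gives
\[
x\,h_j'(x)^2=x\Bigl(\int_I\frac{b_j(s)}{s\,\ell_j(s)}\,e^{-sx}\,ds\Bigr)^2\le\int_I\frac{b_j(s)^2}{s^2\ell_j(s)^2}\,e^{-sx}\,ds .
\]
Put $x=x_j$, take expectations and sum over $j$. By Proposition~\ref{prop:add}, $\Var_\mu(\sum_jh_j(x_j))\le\mathcal D_I$. Hence $\mathcal D_I^2\le\Var_\mu(f)\,\mathcal D_I$.
\end{proof}

The measure $r^{-2}dr$ in Proposition~\ref{prop:tilt} is the jump measure of Neveu's process. This is the continuous-state branching process with mechanism
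\begin{equation}\label{eq:mech}
s\log s=c_0s+\int_0^\infty\bigl(e^{-sr}-1+sr\In_{\{r\le1\}}\bigr)\frac{dr}{r^2},
\end{equation}
where $c_0$ is a numerical constant. We use the following standard facts \citep{Neveu,BLG,CLU}. Started from $w>0$, the process $W$ has c\`adl\`ag paths, each of which stays in a compact subset of $(0,\infty)$ on bounded time intervals, and
\begin{equation}\label{eq:neveu}
\E e^{-sW(t)}=\exp\bigl(-w\,s^{e^{-t}}\bigr),\qquad s\ge0 .
\end{equation}
It is a semimartingale without continuous martingale part. It makes jumps of size $r>0$ at rate $W(t-)r^{-2}dr$, and its drift is $-c_0W(t)$ when the jumps of size at most one are compensated.

\begin{theorem}[Spectral gap]\label{thm:gap}
Let $0<\alpha<2$, $d\ge1$ and $\pi\in\mathcal T_\alpha$. Then the Gibbs sampler for $p\propto|\F[\pi]|$ satisfies
\[
\gap(P)\ge\frac\alpha2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:joint}, \eqref{eq:gap} and density in $L^2(p)$, it suffices to show that every continuous $f$ with compact support satisfies
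\begin{equation}\label{eq:goal}
\int J(S)\,\eta_0(dS)\ge\beta\inf_{c\in\R}\int(f-c)^2e^{-\psi}\,du,
\qquad J(S):=\inf_{c\in\R}\int(f-c)^2e^{-u^\top Su}\,du .
\end{equation}

\emph{Step 1: the regular case.} Suppose that $\Lambda=\sum_{j=1}^mw_j^0\delta_{(A_j,\lambda_j)}$, with $B$ and all $A_j$ positive definite and all $\lambda_j,w_j^0>0$. Let
\[
T=\log(1/\beta),\qquad\gamma(t)=\beta e^t\quad(0\le t\le T),
\]
and let $W=(W_1,\dots,W_m)$ consist of independent Neveu processes with $W(0)=w^0$. For a bounded smooth function $H$ on $[0,T]\times(0,\infty)^m$, It\^o's formula shows that $H(t,W(t))-\int_0^t\mathcal LH(s,W(s))\,ds$ is a local martingale, where
\[
\mathcal LH=\partial_tH+\sum_jw_j\Bigl\{-c_0\partial_jH+\int_0^\infty\bigl[H(t,w+re_j)-H(t,w)-r\In_{\{r\le1\}}\partial_jH\bigr]\frac{dr}{r^2}\Bigr\}.
\]
Consider
\[
M(t,w,u)=\exp\Bigl(-Q_0(u)-\sum_jw_jQ_j(u)^{\gamma(t)}\Bigr).
\]
The function $s_j=Q_j(u)^{\gamma(t)}$ satisfies $\partial_ts_j=s_j\log s_j$. So \eqref{eq:mech} gives $\mathcal LM(\cdot,\cdot,u)=0$ for each $u$. Put
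\[
a_i(t,w)=\int f(u)^iM(t,w,u)\,du\quad(i=0,1,2),\qquad
H=a_2-\frac{a_1^2}{a_0}=a_0\Var_{\mu_{\gamma(t),w}}(f).
\]
The bound $M\le e^{-Q_0}$ justifies differentiation under the integral sign and the use of Fubini's theorem. Thus the $a_i$ are bounded and smooth, and $\mathcal La_i=0$. Also $H$ is smooth and $0\le H\le a_2$.

We compute $\mathcal LH$ at a fixed point $(t,w)$, writing $\mu=\mu_{\gamma(t),w}$. Adding a constant to $f$ changes neither $H$ nor the properties just listed, so for this computation we may assume that $a_1(t,w)=0$. Then $a_1^2/a_0$ and its first derivatives vanish at $(t,w)$, while
\[
a_1(t,w+re_j)=a_0(t,w)\Cov_\mu(f,e^{-rQ_j^{\gamma(t)}}),\qquad
a_0(t,w+re_j)=a_0(t,w)\,\E_\mu e^{-rQ_j^{\gamma(t)}}.
\]
By Proposition~\ref{prop:tilt},
\[
\mathcal LH(t,w)=-a_0(t,w)\,\mathcal D_\mu(f)\ge-H(t,w).
\]
Hence $e^tH(t,W(t))$ is a bounded local submartingale, and so a submartingale. Since $e^{-T}=\beta$,
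\begin{equation}\label{eq:sub}
\E H(T,W(T))\ge\beta\,H(0,w^0).
\end{equation}

It remains to identify the two sides. Put $\sigma=\sum_jw_j^0\lambda_j^\beta$ and $S=B+\sum_jW_j(T)A_j$. As $\gamma(0)=\beta$ and $\gamma(T)=1$,
\[
H(0,w^0)=e^{-\sigma}\inf_c\int(f-c)^2e^{-\psi}\,du,\qquad
H(T,W(T))=e^{-\sum_j\lambda_jW_j(T)}J(S).
\]
By \eqref{eq:neveu}, $\E\exp(\sigma-\sum_j\lambda_jW_j(T)-\tr(SD))=e^{-\Psi(D)}$ for $D\in\Sp$. So $S$ has law $\eta_0$ under the probability measure with density $\exp(\sigma-\sum_j\lambda_jW_j(T))$. Multiplying \eqref{eq:sub} by $e^\sigma$ gives \eqref{eq:goal}.

\emph{Step 2: the general case.} Restrict $\Lambda$ to a large compact set and replace the restriction by a finitely supported measure. Then add $\delta\Id$ to $B$ and to each $A_j$, and add $\delta$ to each $\lambda_j$. Each of these operations can be made to change $\Psi$ arbitrarily little, uniformly on a given bounded subset of $\Sp$. We obtain regular functions $\Psi_n$ converging to $\Psi$ pointwise. By the continuity theorem for Laplace transforms, the corresponding laws $\eta_0^{(n)}$ converge weakly to $\eta_0$.

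The function $J$ is continuous at invertible $S$. It is at most the bounded continuous function $\int f^2e^{-u^\top Su}du$, with equality at singular $S$, where only $c=0$ gives a finite integral. Thus $J$ is bounded and upper semicontinuous on $\Sp$, and
\[
\int J\,d\eta_0\ge\limsup_n\int J\,d\eta_0^{(n)}\ge\beta\limsup_n\int(f-c_n)^2e^{-\psi_n}\,du .
\]
Here $c_n$ is the mean of $f$ under the density proportional to $e^{-\psi_n}$, so $|c_n|\le\sup|f|$. Fatou's lemma, applied along a subsequence on which $c_n$ converges, gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
By the spectral theorem, the stationary chain satisfies
\[
\Var(V_{N,n})\le\Bigl(\frac4\alpha-1\Bigr)\frac{\Var_p(F_g)}{n}.
\]
For $\alpha=1$, for example, it loses at most a factor of three against independent sampling from $p$.
\end{remark}

\subsection{Convergence from an arbitrary starting point}

\begin{theorem}[Total variation]\label{thm:tv}
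Let $0<\alpha<2$ and $\pi\in\mathcal T_\alpha$.
\begin{description}
\item[--] (Rate) There is a constant $M_0$, depending on $(\alpha,B,\Lambda)$, such that for all $u\in\R^d$ and $n\ge1$,
\[
\|P^n(u,\cdot)-p\|_{\TV}\le M_0\,(1+|u|^2)\,(1-\alpha/2)^n .
\]
\item[--] (Burn-in) For all $u\in\R^d$ and $\eps\in(0,1)$, we have $\|P^n(u,\cdot)-p\|_{\TV}\le\eps$ whenever
\[
n\ge1+\frac{\psi(u)}{\alpha}+\frac{6d}{\alpha^2}\log\frac{4d}{\alpha\eps}.
\]
For $u=0$ this bound depends only on $d$, $\alpha$ and $\eps$.
\end{description}
\end{theorem}

\begin{proof}
Let $\xi_{u,t}=\int_{\{\tr S\le t\}}N_S\,\eta_u(dS)$. On $\{\tr S\le t\}$, the density of $\eta_u$ with respect to $\bar\eta$ is at most
\[
L(u,t)=e^{\psi(u)}\,t^{d/2}\,C_p/c_d .
\]
Hence $\xi_{u,t}\le L(u,t)\,p$. As $\xi_{u,t}$ has mass at most one, its density has norm at most $\sqrt{L(u,t)}$ in $L^2(p)$. Theorem~\ref{thm:gap} gives
\begin{equation}\label{eq:warm}
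\|\xi_{u,t}P^k-\xi_{u,t}(\R^d)\,p\|_{\TV}\le\tfrac12\sqrt{L(u,t)}\,(1-\beta)^k .
\end{equation}

To prove the first statement, put $\Phi(u)=1+|u|^2$. Then $P\Phi(u)=1+\frac12\int\tr S^{-1}\,\eta_u(dS)$. The number $\kappa_1=\int\tr S^{-1}\,\eta_{\Id}(dS)$ is finite. Indeed, $e^{-\tr S}\le(\det S)^{-1/2}$ shows that $\eta_{\Id}$ is at most a multiple of $\bar\eta$, and $\int\tr S^{-1}\,\bar\eta(dS)=2\E_p|u|^2$.

Let $l=\lceil\Phi(u)^\beta\rceil$ and $R=l^{1/\beta}$, so that $R\ge\max(l,|u|^2)$. Under $\eta_u$, the rescaled points $(Rr_i,A_i,\lambda_i)$ have intensity
\[
l\,\frac{\beta}{\Gamma(1-\beta)}\,r^{-1-\beta}e^{-r(\lambda+u^\top Au)/R}\,dr\,\Lambda(dA,d\lambda).
\]
This is at least $l$ times the intensity \eqref{eq:int} for $C=\Id$. So there is a coupling in which $RS\succeq S^{(1)}+\dots+S^{(l)}$, with each $S^{(i)}\sim\eta_{\Id}$. The function $S\mapsto\tr S^{-1}$ is decreasing and convex, whence
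\[
\int\tr S^{-1}\,\eta_u(dS)\le\kappa_1R/l\le2^{1/\beta}\kappa_1\,\Phi(u)^{1-\beta}.
\]

Put $\theta=(1-\beta)/2$. By the last bound there is $\rho$ such that $P\Phi(u)\le\theta\Phi(u)$ for $|u|>\rho$. Since $\eta_u\le e^{\psi(u)}\eta_0$ and $P\Phi(0)<\infty$, there is also $t$ such that
\[
\int_{\{\tr S>t\}}\bigl(1+\tfrac12\tr S^{-1}\bigr)\,\eta_u(dS)\le\theta\qquad\text{for }|u|\le\rho .
\]
Let $P_1(u,\cdot)=\In_{\{|u|\le\rho\}}\xi_{u,t}$ and $P_2=P-P_1$. Then $P_2\Phi\le\theta\Phi$, so $P_2^k(u,\R^d)\le\theta^k\Phi(u)$. We apply \eqref{eq:warm} to the terms of the sum in $P^n=P_2^n+\sum_{k<n}P_2^kP_1P^{n-1-k}$. With $L=\max_{|v|\le\rho}L(v,t)$, this gives
\[
\|P^n(u,\cdot)-p\|_{\TV}\le\Phi(u)\Bigl(\theta^n+\frac{\sqrt L}2\sum_{k<n}\theta^k(1-\beta)^{n-1-k}\Bigr)
\le\Bigl(1+\frac{\sqrt L}{1-\beta}\Bigr)\Phi(u)(1-\beta)^n .
\]

For the second statement we choose coordinates in the manner of \citet{Lewis}. The set $\{C\in\Sp:\Psi(C)\le1\}$ is compact and contains positive definite matrices, so $\det C$ attains a positive maximum on it. The algorithm and the claim are invariant under linear changes of $u$, and we may assume that the maximum is attained at $\Id$. Then $\Psi(\Id)=1$. The function $\Psi$ is continuously differentiable near $\Id$, and $\tr\nabla\Psi(\Id)\ge\beta$ by \eqref{eq:scal}. The Lagrange condition therefore reads
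\[
\nabla\Psi(\Id)=B+\int k_\lambda'(\tr A)\,A\,\Lambda(dA,d\lambda)=\kappa\,\Id,\qquad\kappa\ge\beta/d .
\]
For a unit vector $e$, concavity gives $k_\lambda(e^\top Ae)\ge k_\lambda'(\tr A)\,e^\top Ae$, and hence $\psi(e)\ge\kappa$. By \eqref{eq:scal}, $\psi(v)\ge(\beta/d)(|v|^\alpha-1)$ for all $v$. Using $\Gamma(1+x)\le(2x)^x$ for $x\ge1/2$ and $\Gamma(1+d/2)>0.88$, we get
\[
\frac{C_p}{c_d}\le e\Bigl(\frac d\beta\Bigr)^{d/\alpha}\frac{\Gamma(1+d/\alpha)}{\Gamma(1+d/2)}\le4\Bigl(\frac{2d}\alpha\Bigr)^{2d/\alpha}.
\]
The intensity \eqref{eq:int} is largest at $C=0$. So Markov's inequality and \eqref{eq:scal} give, for $t\ge1$,
\[
\eta_u(\tr S>t)\le\eta_0(\tr S>t)\le\frac{1-e^{-\Psi(\Id/t)}}{1-e^{-1}}\le2t^{-\beta}.
\]
Take $t=(4/\eps)^{1/\beta}$ and put $y=4d/(\alpha\eps)\ge2/\eps$. Then $\frac12\sqrt{L(u,t)}\le e^{\psi(u)/2}y^{d/\alpha}$, and \eqref{eq:warm} yields
\[
\|P^n(u,\cdot)-p\|_{\TV}\le\eps/2+e^{\psi(u)/2}\,y^{d/\alpha}\,e^{-\beta(n-1)} .
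\]
For $n$ as in the statement, the last term is at most $y^{-2d/\alpha}\le\eps/2$.
\end{proof}

\subsection{Comparison with the Metropolis--Hastings random walk}\label{sec:rw}

MHRW proposes $u+z$, where $z$ has a symmetric density $q$, and accepts with probability $\min\{1,p(u+z)/p(u)\}$. \citet{BI} derive their two positive results for it from the condition $\langle u,\nabla\psi(u)\rangle/|u|\to\infty$ and from assumptions on $q$. The next proposition weakens the former and removes the latter. It also shows that no choice of $q$ can match Theorem~\ref{thm:gap} in high dimension. The proof adapts known conductance arguments, see \citet{ALPW} and \citet{Power}. The necessary condition is due to \citet{JH} when $q$ has a first moment.

\begin{proposition}[MHRW]\label{prop:rw}
Let $\pi$ be infinitely divisible with integrable characteristic function. Let $K$ be the MHRW kernel for $p$ with any symmetric proposal density $q$.
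\begin{description}
\item[--] (Sufficient condition) Suppose that $\psi-\psi_0$ is bounded, where $\psi_0$ is locally Lipschitz and $\langle u,\nabla\psi_0(u)\rangle\ge a|u|$ for some $a>0$ and almost all $u$ outside a ball. Then $K$ is geometrically ergodic. This applies to every $\pi\in\mathcal T_\alpha$ as above with $\alpha\ge1$.
\item[--] (Necessary condition) If $K$ is geometrically ergodic, then $\E_pe^{s|u|}<\infty$ for some $s>0$.
\item[--] (Dimension) If $\E_p|u|^2<\infty$, then $\gap(K)\le2/d$.
\end{description}
\end{proposition}

\begin{proof}
Since $p>0$ and $q*q>0$ near the origin, $K$ is irreducible and aperiodic. For such reversible kernels, geometric ergodicity is equivalent to $\gap(K)>0$ \citep{RR,RT}.

Let $\Sigma$ be the Gaussian covariance and $\nu$ the L\'evy measure of $\pi$. Then
\[
\psi(u+z)+\psi(u-z)-2\psi(u)=z^\top\Sigma z+2\int\cos\langle u,x\rangle\,(1-\cos\langle z,x\rangle)\,\nu(dx)\le2\psi(z).
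\]
So one of the moves $\pm z$ is accepted with probability at least $e^{-\psi(z)}$, and the acceptance rate at every point is at least $\kappa:=\frac12\int e^{-\psi}q>0$. Choose $\delta>0$ such that $\|q(\cdot-u)-q(\cdot-v)\|_{L^1}\le\kappa/2$ for $|u-v|\le\delta$. If $p(v)\le p(u)$, any proposed point is at least as likely to be accepted from $v$ as from $u$. It follows that
\begin{equation}\label{eq:close}
\|K^2(u,\cdot)-K^2(v,\cdot)\|_{\TV}\le\|K(u,\cdot)-K(v,\cdot)\|_{\TV}\le1-\kappa/2,\qquad|u-v|\le\delta .
\end{equation}

Assume the sufficient condition and put $Y(u)=u/\sqrt{1+|u|^2}$. Then $\langle Y,\nabla\psi_0\rangle-\operatorname{div}Y\ge a/2-b\In_O$ almost everywhere, for some ball $O$ and constant $b$. Let $f$ be bounded and Lipschitz, with Lebesgue average $c$ over $O$. Apply the divergence theorem to $|f-c|e^{-\psi_0}Y$ on large centred balls. The boundary term is nonnegative, so
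\[
\frac a2\int|f-c|\,e^{-\psi_0}\le\int|\nabla f|\,e^{-\psi_0}+b\int_O|f-c|\,e^{-\psi_0}.
\]
The $L^1$ Poincar\'e inequality on $O$ and the boundedness of $\psi-\psi_0$ now give $\E_p|f-c|\le C_1\E_p|\nabla f|$, with $C_1$ independent of $f$.

For a Borel set $D$ put $\phi=\int_DK^2(u,D^c)\,p(du)$ and
\[
D_1=\{u\in D:K^2(u,D^c)<\kappa/4\},\qquad D_2=\{u\in D^c:K^2(u,D)<\kappa/4\}.
\]
By reversibility, the remaining set $D_3$ has $p(D_3)\le8\phi/\kappa$. By \eqref{eq:close}, $D_1$ and $D_2$ are at distance at least $\delta$. The choice $f=\min\{1,\operatorname{dist}(\cdot,D_1)/\delta\}$ gives $\min\{p(D_1),p(D_2)\}\le C_1p(D_3)/\delta$. Hence
\[
\min\{p(D),p(D^c)\}\le8(1+C_1/\delta)\,\phi/\kappa .
\]
Thus the positive semidefinite kernel $K^2$ has positive conductance, and so a positive gap \citep{LS}. This gives $\gap(K)>0$. If $\pi\in\mathcal T_\alpha$ and $\alpha\ge1$, then $\psi$ is convex and $\langle u,\nabla\psi\rangle\ge\alpha\psi$ almost everywhere by \eqref{eq:scal}, so we may take $\psi_0=\psi$.

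For the necessary condition, let $c=\gap(K)/2>0$ and $\tau(R)=p(|u|>R)$. Choose $l$ with $\int_{|z|>l}q\le c/2$. If $\tau(R)\le1/2$, testing the gap on the indicator of $\{|u|>R\}$ gives
\[
c\,\tau(R)\le\int_{|u|>R}K(u,\{|v|\le R\})\,p(du)\le\tau(R)-\tau(R+l)+\tfrac c2\,\tau(R).
\]
So $\tau(R+l)\le(1-c/2)\tau(R)$, and $\tau$ decays exponentially.

For the last statement, note that $p$ is even, and change variables so that its covariance is $\Id$. Split $\R^d$ by the hyperplane $\langle u,z\rangle=-|z|^2/2$. Chebyshev's inequality then gives $\int\min\{p(u),p(u+z)\}\,du\le4/|z|^2$. Hence the coordinate functions satisfy
\[
\sum_{i=1}^d\langle u_i,u_i-Ku_i\rangle_p=\frac12\iint|z|^2\min\{p(u),p(u+z)\}\,q(z)\,du\,dz\le2 ,
\]
and one of the $d$ terms is at most $2/d$.
\end{proof}

\section{Examples}\label{sec:ex}

We call a law nondegenerate if it is not carried by an affine hyperplane.

\subsection{Stable distributions}

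Every $\alpha$-stable law with $0<\alpha<2$, symmetric or not, satisfies
\[
|\F[\pi](u)|=\exp\Bigl(-\int_{|s|=1}|\langle u,s\rangle|^\alpha\,\zeta(ds)\Bigr)
\]
for a finite spectral measure $\zeta$ \citep{ST}. This is \eqref{eq:class} with $B=0$ and with $\Lambda$ the image of $\zeta$ under $s\mapsto(ss^\top,0)$. In the elliptically contoured case $\psi(u)=(u^\top\Sigma u)^{\alpha/2}$, one may instead use $\Lambda=\delta_{(\Sigma,0)}$.

\begin{corollary}\label{cor:stable}
Let $\pi$ be a nondegenerate $\alpha$-stable law on $\R^d$, $0<\alpha<2$, and let $p\propto|\F[\pi]|$.
\begin{description}
\item[--] (Random walk) For every symmetric proposal density, MHRW for $p$ is geometrically ergodic if and only if $\alpha\ge1$. Its gap is at most $2/d$.
\item[--] (Gibbs sampler) Algorithm~\ref{alg} has gap at least $\alpha/2$ and is geometrically ergodic with $r=1-\alpha/2$ from every starting point.
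\item[--] (Sharpness) If $\pi$ is elliptically contoured and $\Lambda=\delta_{(\Sigma,0)}$, then
\[
\frac\alpha2\le\gap(P)\le\frac\alpha2\Bigl(1+\frac2d\Bigr).
\]
So the constant in Theorem~\ref{thm:gap} is the best possible for each $\alpha$.
\end{description}
\end{corollary}

\begin{proof}
Nondegeneracy gives $\psi(u)>0$ for $u\neq0$, so $\pi\in\mathcal T_\alpha$. For $\alpha<1$ the density $p$ has no exponential moment. The first two statements thus follow from Proposition~\ref{prop:rw} and Theorems~\ref{thm:gap} and~\ref{thm:tv}.

For the third, we may assume that $\Sigma=\Id$. Take $f(u)=\log|u|^2$ in \eqref{eq:gap}. The logarithm of a gamma variable with shape $x$ has variance $v(x)=\sum_{n\ge0}(x+n)^{-2}$, and $1/x\le v(x)\le1/x+1/x^2$. Here $S$ is a multiple of $\Id$, so $|u|^2$ is gamma with shape $d/2$ under $N_S$. Under $p$, the variable $|u|^\alpha$ is gamma with shape $d/\alpha$. Hence
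\[
\gap(P)\le\frac{\beta^2v(d/2)}{v(d/\alpha)}\le\beta\Bigl(1+\frac2d\Bigr).\qedhere
\]
\end{proof}

\subsection{Tempered stable and related infinitely divisible distributions}

A L\'evy measure is tempered $\alpha$-stable in the sense of \citet{Ros} if it has the form
\[
\nu(D)=\int_{\R^d\setminus\{0\}}\int_0^\infty\In_D(rx)\,r^{-1-\alpha}e^{-r}\,dr\,\varrho(dx),\qquad\int\min\{|x|^2,|x|^\alpha\}\,\varrho(dx)<\infty .
\]

\begin{corollary}\label{cor:ts}
Let $\pi$ be nondegenerate and infinitely divisible, with any drift, any Gaussian covariance $\Sigma$, and a stable or tempered stable L\'evy measure $\nu$ of index $\alpha\in(0,2)$.
\begin{description}
\item[--] (Gibbs sampler) We have $\pi\in\mathcal T_\alpha$, so Theorems~\ref{thm:gap} and~\ref{thm:tv} apply.
\item[--] (Finite perturbations) Let $\pi'$ be infinitely divisible with the same $\Sigma$ and a L\'evy measure $\nu'$ such that $\Delta=|\nu'-\nu|(\R^d)<\infty$. Put $\omega=|\F[\pi']|/|\F[\pi]|$. The chain that proposes $v\sim P(u,\cdot)$ and accepts with probability $\min\{1,\omega(v)/\omega(u)\}$ is reversible for $p'\propto|\F[\pi']|$. Its gap is at least $(\alpha/2)e^{-2\Delta}$.
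\end{description}
\end{corollary}

\begin{proof}
Take $B=\Sigma/2$. Stable L\'evy measures were treated above. In the tempered case,
\[
\psi(u)=u^\top Bu+\int\chi(\langle u,x\rangle)\,\varrho(dx),\qquad\chi(y)=\int_0^\infty(1-\cos ry)\,r^{-1-\alpha}e^{-r}\,dr .
\]
As $\chi(y)>0$ for $y\ne0$, nondegeneracy gives $\psi(u)>0$ for $u\ne0$. We claim that
\begin{equation}\label{eq:mix}
\chi(y)=\frac{\Gamma(1-\beta)}{2^{1+\alpha}\,\Gamma(1+\beta)}\int_0^1k_1(ty^2)\,t^{-\beta-1/2}(1-t)^{\beta-1}\,dt .
\end{equation}
Both sides are even, vanish at zero and are holomorphic in $|\operatorname{Im}y|<1$. The coefficient of $z^n$ in $k_1(z)$ is $(-1)^{n-1}\beta\,\Gamma(n-\beta)/(\Gamma(1-\beta)\,n!)$. So for $n\ge1$ the coefficients of $(-1)^{n-1}y^{2n}$ on the two sides of \eqref{eq:mix} are
\[
\frac{\Gamma(2n-\alpha)}{(2n)!}\qquad\text{and}\qquad\frac{\Gamma(n-\beta)\,\Gamma(n+\frac12-\beta)}{2^{1+\alpha}\,n!\,\Gamma(n+\frac12)} .
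\]
These agree by the duplication formula, which proves \eqref{eq:mix}. Thus \eqref{eq:class} holds with $A=t\,xx^\top$ and $\lambda=1$.

For the second statement, $-\log\omega(u)=\int(1-\cos\langle u,x\rangle)(\nu'-\nu)(dx)$, so $\inf\omega\ge e^{-2\Delta}\sup\omega$. Rescale $\omega$ so that $p'=\omega p$. In stationarity, accepted moves have the symmetric law $\min\{\omega(u),\omega(v)\}\,p(du)P(u,dv)$. The identity
\[
\min\{\omega(u),\omega(v)\}=\int_0^\infty\In_{\{\omega(u)>s\}}\In_{\{\omega(v)>s\}}\,ds
\]
shows that the new kernel is positive semidefinite, because $P$ is. By Theorem~\ref{thm:gap} its Dirichlet form is at least $\beta(\inf\omega)\Var_p(f)$. Finally, $\Var_{p'}(f)\le(\sup\omega)\Var_p(f)$.
\end{proof}

\begin{example}[CGMY model]
A vector of independent CGMY variables with index $Y$ is tempered $Y$-stable, and so is any linear image of it. Exponential damping of the payoff only shifts the parameters $G$ and $M$. The option pricing experiment of \citet{BI} has $Y=1/2$. There $\psi(u)=O(|u|^{1/2})$, so MHRW is not geometrically ergodic in the Fourier domain, whatever the proposal. The Gibbs sampler has gap at least $1/4$ for any number of assets, and also for any nondegenerate linear dependence between them.
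\end{example}

\section{Discussion}\label{sec:disc}

For stable and tempered stable laws, the index alone gives a bound on the relaxation time in the Fourier domain: it is at most $2/\alpha$, whatever the dimension, spectral measure and tempering. This includes the range $\alpha<1$, where $p$ need not be log-concave or have exponential moments.

The results have three limitations. First, Algorithm~\ref{alg} uses the representation \eqref{eq:class}, whereas MHRW needs only values of $\F[\pi]$ and has cheaper steps. Second, Remark~\ref{rem:cost} gives an exact finite implementation only for finitely supported $\Lambda$. This covers elliptically contoured laws, discrete spectral measures and their convolutions. For other $\Lambda$, including the one for the CGMY model, $S$ is a Poisson series, and we have not analysed the error caused by truncating it. Third, our bounds concern the Markov chain. The variance $\Var_p(F_g)$ and the cost of computing $C_p$ may still grow with $d$, as they would under independent sampling from $p$.

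\begin{thebibliography}{99}\small

\bibitem[Anderson(1955)]{Anderson} Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6.

\bibitem[Andrieu et al.(2024)]{ALPW} Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Probab. 34.

\bibitem[Awadelkarim et al.(2026)]{ABJSW} Awadelkarim, E., Bolin, D., Jin, X., Simas, A.B., Wallin, J., 2026. Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

\bibitem[Barthe and Klartag(2019)]{BK} Barthe, F., Klartag, B., 2019. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

\bibitem[Belomestny and Iosipoi(2019)]{BI} Belomestny, D., Iosipoi, L., 2019. Fourier transform MCMC, heavy tailed distributions and geometric ergodicity. arXiv:1909.00698.

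\bibitem[Bertoin and Le Gall(2000)]{BLG} Bertoin, J., Le Gall, J.-F., 2000. The Bolthausen--Sznitman coalescent and the genealogy of continuous-state branching processes. Probab. Theory Related Fields 117.

\bibitem[Bizeul et al.(2026)]{BKL} Bizeul, P., Klartag, B., Lehec, J., 2026. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

\bibitem[Bre\v{s}ar and Mijatovi\'c(2026)]{BM} Bre\v{s}ar, M., Mijatovi\'c, A., 2026. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

\bibitem[Caballero et al.(2009)]{CLU} Caballero, M.E., Lambert, A., Uribe Bravo, G., 2009. Proof(s) of the Lamperti representation of continuous-state branching processes. Probab. Surv. 6.

\bibitem[Chen and Eldan(2022)]{CE} Chen, Y., Eldan, R., 2022. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163.

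\bibitem[Chen and Wang(2026)]{CW} Chen, Z., Wang, S., 2026. High-dimensional ultra-log-concave distributions. arXiv:2609.23994.

\bibitem[Devroye(2009)]{Devroye} Devroye, L., 2009. Random variate generation for exponentially and polynomially tilted stable distributions. ACM Trans. Model. Comput. Simul. 19.

\bibitem[Eldan(2013)]{Eldan} Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23.

\bibitem[Eskenazis et al.(2018)]{ENT} Eskenazis, A., Nayar, P., Tkocz, T., 2018. Gaussian mixtures: entropy and geometric inequalities. Ann. Probab. 46.

\bibitem[Jarner and Hansen(2000)]{JH} Jarner, S.F., Hansen, E., 2000. Geometric ergodicity of Metropolis algorithms. Stochastic Process. Appl. 85.

\bibitem[Johnson and Geyer(2012)]{JG} Johnson, L.T., Geyer, C.J., 2012. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. Ann. Statist. 40.

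\bibitem[Karlin and Rinott(1980)]{KR} Karlin, S., Rinott, Y., 1980. Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal. 10.

\bibitem[Lawler and Sokal(1988)]{LS} Lawler, G.F., Sokal, A.D., 1988. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. Trans. Amer. Math. Soc. 309.

\bibitem[Lewis(1978)]{Lewis} Lewis, D.R., 1978. Finite dimensional subspaces of $L_p$. Studia Math. 63.

\bibitem[Liu et al.(1994)]{LWK} Liu, J.S., Wong, W.H., Kong, A., 1994. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika 81.

\bibitem[Liu and Tong(2026)]{LT} Liu, S., Tong, X.T., 2026. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

\bibitem[Neveu(1992)]{Neveu} Neveu, J., 1992. A continuous-state branching process in relation with the GREM model of spin glass theory. Rapport interne 267, \'Ecole Polytechnique.

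\bibitem[Polson et al.(2014)]{PSW} Polson, N.G., Scott, J.G., Windle, J., 2014. The Bayesian bridge. J. R. Stat. Soc. Ser. B 76.

\bibitem[Power(2026)]{Power} Power, S., 2026. Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

\bibitem[Roberts and Rosenthal(1997)]{RR} Roberts, G.O., Rosenthal, J.S., 1997. Geometric ergodicity and hybrid Markov chains. Electron. Commun. Probab. 2.

\bibitem[Roberts and Tweedie(2001)]{RT} Roberts, G.O., Tweedie, R.L., 2001. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. J. Appl. Probab. 38A.

\bibitem[Rosi\'nski(2007)]{Ros} Rosi\'nski, J., 2007. Tempering stable processes. Stochastic Process. Appl. 117.

\bibitem[Royen(2014)]{Royen} Royen, T., 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. 48.

\bibitem[Rudolf and Sch\"ar(2026)]{RS} Rudolf, D., Sch\"ar, P., 2026. Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243.

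\bibitem[Samorodnitsky and Taqqu(1994)]{ST} Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman and Hall.

\bibitem[Sellke(2024)]{Sellke} Sellke, M., 2024. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv:2402.18737.

\bibitem[West(1987)]{West} West, M., 1987. On scale mixtures of normal distributions. Biometrika 74.

\bibitem[Ye(2018)]{Ye} Ye, Z., 2018. Models of gradient type with sub-quadratic actions. arXiv:1807.00258.

\end{thebibliography}
\end{document}
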